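\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\vec}{\bm}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the error estimates for\\ compound Krylov subspace methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Autio and Hannukainen introduced two kinds of approximate compound Krylov subspaces for symmetric positive definite systems whose matrix depends linearly on a parameter. For each kind, they bound the error of the subspace solution by the Conjugate Gradient bound plus a truncation term. We derive both estimates in a few lines from the orthogonality of the residual and the Cauchy--Schwarz inequality. The proof constructs no approximate solution and uses no Kronecker products. Our truncation term has the factor $\lambda_{\max}^{1/2}$ where the original statements have $\lambda_{\max}$, the largest eigenvalue of the matrix. Those statements follow when $\lambda_{\max}\geq 1$, and we give a counterexample to them for each value $\lambda_{\max}<1$. With one more lemma, the argument shows that subspaces of the second kind also satisfy the smaller bound of the first kind.
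\end{abstract}

\section{Introduction}

Let $A:\mathbb{R}^s\to\mathbb{R}^{n\times n}$ be a linear function whose values on a parameter set $S\subset\mathbb{R}^s$ are symmetric and positive definite, and let $\vec b\in\mathbb{R}^n$. We consider the family of linear systems
\begin{equation}\label{eq:linsys}
A(\vec\sigma)\vec x(\vec\sigma)=\vec b,\qquad \vec\sigma\in S.
\end{equation}
Such families arise from finite element discretizations of elliptic equations with parametric coefficients. A reduced basis method replaces each system by its Galerkin projection onto one subspace that is independent of $\vec\sigma$, see \cite{QMN}.

Several approaches to \eqref{eq:linsys} use Krylov subspaces or low-rank truncation. Kressner and Tobler \cite{KT} run Krylov iterations in low-rank tensor formats, and Palitta and K\"urschner \cite{PK} analyse the effect of truncation on related iterations for matrix equations. Bachmayr and Cohen \cite{BC} combine a Neumann series with rank reduction. Li, Zikatanov and Zuo \cite{LZZ} use the preconditioned Krylov subspace of one parameter value as a reduced basis, and prove the Conjugate Gradient (CG) rate for two-term matrices.

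This work concerns the approximate compound Krylov subspaces $CK^1_j$ and $CK^2_j$ of Autio and Hannukainen \cite{AH}. Their main results, \cite[Theorems 3.9 and 3.17]{AH}, bound the error of the subspace solution by the CG bound for $j$ steps plus a term due to truncation. The proof in \cite{AH}, which is the only one we know of, is constructive. It represents $A(\vec\sigma)^k\vec b$ through the $k$th Kronecker power of $\vec\sigma$, compares exact and truncated linearisation matrices on these powers, and assembles an element of the subspace close to the candidate used in the CG analysis \cite[Lemmas 3.3, 3.8, 3.15 and 3.16]{AH}. A further result, \cite[Theorem 3.19]{AH}, passes from the matrices of the analysis, which have $s^k$ columns, to compressed ones.

We work with the residual instead. It is orthogonal to everything that the truncations retain, and the Cauchy--Schwarz inequality then makes it nearly orthogonal to every Krylov vector. This suffices for both estimates. The Kronecker representation, the solution candidate, and the comparison of the exact and truncated sequences all disappear, and the proof applies to the compressed matrices as it stands. We keep the Chebyshev polynomial, whose coefficients occur in the statements, and a telescoping sum takes the place of the error recurrence of \cite{AH}.

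The tools are standard. Orthogonality is used as in the proof of C\'ea's lemma \cite{Braess}. Estimating one component of a vector through a Gramian, which is what our Cauchy--Schwarz step does, is familiar from model reduction of bilinear systems, see, e.g., \cite{Redmann}.

The statements in \cite{AH} need one correction: their factor $\lambda_{\max}(A(\vec\sigma))$ should be its square root. We prove the corrected estimates for all $\vec\sigma\in S$. They imply the printed ones when $\lambda_{\max}\geq1$, and for each value $\lambda_{\max}<1$ the printed ones have a counterexample.

Section~\ref{sec:bg} fixes notation and reduces the error estimate to a property of the residual. Section~\ref{sec:ck} verifies this property for both kinds of subspaces, which completes the proof. The rest is supplementary: Section~\ref{sec:comp} treats computed bases and improves the second estimate, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:con} concludes.

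\section{Background}\label{sec:bg}

In this section, we recall subspace solutions and the polynomial of the CG analysis, and combine them in one lemma. Throughout, $j\geq1$ and $\vec\sigma\in S$ are arbitrary but fixed, and $\|\cdot\|$ is the Euclidean norm of a row or column vector.

\subsection{Linear matrix-valued functions}
By linearity, $A(\vec\sigma)=\sum_{i=1}^s\sigma_iA_i$ with fixed matrices $A_i\in\mathbb{R}^{n\times n}$, which need not be symmetric. We abbreviate
\[
B=A(\vec\sigma),\qquad \vec x=\vec x(\vec\sigma),\qquad \rho=\|\vec\sigma\|,\qquad \|\vec z\|_B=(\vec z^TB\vec z)^{1/2}.
\]
The extreme eigenvalues of $B$ are $\lambda_{\min}$ and $\lambda_{\max}$, and
\[
\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\subsection{Subspace methods}
The \emph{subspace solution} from a subspace $V\subset\mathbb{R}^n$ is the unique $\hat{\vec x}\in V$ whose \emph{residual} $\vec r=\vec b-B\hat{\vec x}$ is orthogonal to $V$. All our subspaces contain $\vec b$. If $\kappa=1$, then $\vec x$ is a multiple of $\vec b$ and $\hat{\vec x}=\vec x$. We therefore assume that $\kappa>1$.

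\subsection{The Conjugate Gradient bound}
Let $T_j$ be the Chebyshev polynomial of degree $j$. As in the analysis of CG \cite{Axelsson}, put
\begin{equation}\label{eq:cheb}
q(t)=\frac{T_j(y(t))}{T_j(y(0))}=1+\sum_{k=1}^j\gamma_kt^k,\qquad
y(t)=\frac{\lambda_{\max}+\lambda_{\min}-2t}{\lambda_{\max}-\lambda_{\min}}.
\end{equation}
The coefficient $\gamma_k$ is called $\gamma_{jk}(\vec\sigma)$ in \cite{AH}. Since $|T_j|\leq1$ on $[-1,1]$ and $T_j(y(0))=(\theta^j+\theta^{-j})/2$, we have $|q|\leq2\theta^j$ on the spectrum of $B$. Hence $\|q(B)\vec x\|_B\leq2\theta^j\|\vec x\|_B$.

\begin{lemma}\label{lem:res}
Let $\hat{\vec x}$ be the subspace solution from a subspace containing $\vec b$. If its residual satisfies
\begin{equation}\label{eq:hyp}
\Big|\sum_{k=1}^{j-1}\gamma_{k+1}\,\vec r^TB^k\vec b\Big|\leq\tau\|\vec r\|
\end{equation}
for some $\tau\geq0$, then $\|\vec x-\hat{\vec x}\|_B\leq2\theta^j\|\vec x\|_B+\lambda_{\max}^{1/2}\,\tau$.
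\end{lemma}

\begin{proof}
Let $\vec e=\vec x-\hat{\vec x}$. Then $\vec r=B\vec e$, so $\|\vec r\|\leq\lambda_{\max}^{1/2}\|\vec e\|_B$. As $\vec r^T\hat{\vec x}=\vec r^T\vec b=0$,
\[
\|\vec e\|_B^2=\vec r^T\vec x
=\vec e^TBq(B)\vec x-\sum_{k=1}^{j-1}\gamma_{k+1}\,\vec r^TB^k\vec b
\leq\big(2\theta^j\|\vec x\|_B+\lambda_{\max}^{1/2}\,\tau\big)\|\vec e\|_B.\qedhere
\]
\end{proof}

\section{Compound Krylov Subspaces}\label{sec:ck}

In this section, we recall the two subspaces of \cite{AH} and check \eqref{eq:hyp} for each. Both are built from $A$, $\vec b$ and cut-off tolerances $\delta_1,\ldots,\delta_{j-1}>0$, and neither depends on $\vec\sigma$.

\subsection{Linearisation process}
The construction uses two operations, and we need one inequality for each.

\begin{definition}\label{def:ops}
Let $C$ be a matrix with $n$ rows and singular value decomposition $C=\sum_i\mu_i\vec u_i\vec v_i^T$. Its \emph{linearisation} and its \emph{$\delta$-accurate low-rank approximation} are
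\[
L(C)=\begin{bmatrix}A_1C&\cdots&A_sC\end{bmatrix}\qquad\text{and}\qquad
[C]_\delta=\sum_{\mu_i\geq\delta}\mu_i\vec u_i\vec v_i^T.
\]
\end{definition}

\begin{lemma}\label{lem:cs}
For any matrix $C$ with $n$ rows, $\vec z\in\mathbb{R}^n$ and $\delta>0$,
\begin{align}
\|\vec z^TBC\|&\leq\rho\,\|\vec z^TL(C)\|,\label{eq:cs}\\
\|\vec z^TC\|&\leq\|\vec z^T[C]_\delta\|+\delta\|\vec z\|.\label{eq:trunc}
\end{align}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\|\vec z^TBC\|\leq\sum_i|\sigma_i|\,\|\vec z^TA_iC\|\leq\rho\Big(\sum_i\|\vec z^TA_iC\|^2\Big)^{1/2}=\rho\,\|\vec z^TL(C)\|.
\]
The second claim holds because $C-[C]_\delta$ has spectral norm at most $\delta$.
\end{proof}

\subsection{Direct approximation}
For the first kind, truncation takes place after all linearisations.

\begin{definition}\label{def:ck1}
Let $L_0=\vec b$ and $L_k=L(L_{k-1})$. Then
\[
CK^1_j=\spn(\vec b)+\sum_{k=1}^{j-1}\range\,[L_k]_{\delta_k}.
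\]
\end{definition}

\begin{theorem}\label{thm:1}
For any $\vec\sigma\in S$, the subspace solution $\hat{\vec x}$ to \eqref{eq:linsys} from $CK^1_j$ satisfies
\[
\|\vec x-\hat{\vec x}\|_B\leq2\theta^j\|\vec x\|_B+\lambda_{\max}^{1/2}\,\tau_1,
\qquad
\tau_1=\sum_{k=1}^{j-1}|\gamma_{k+1}|\,\delta_k\rho^k.
\]
\end{theorem}

\begin{proof}
Let $1\leq k<j$. Apply \eqref{eq:cs} $k$ times, and then \eqref{eq:trunc} with $\vec r^T[L_k]_{\delta_k}=0$:
\[
|\vec r^TB^k\vec b|\leq\rho\,\|\vec r^TB^{k-1}L_1\|\leq\cdots\leq\rho^k\|\vec r^TL_k\|\leq\delta_k\rho^k\|\vec r\|.
\]
Thus Lemma~\ref{lem:res} applies with $\tau=\tau_1$.
\end{proof}

\subsection{Intermediate approximation}
For the second kind, the two operations alternate.

\begin{definition}\label{def:ck2}
Let $\widehat L_0=\vec b$ and $\widehat L_k=[L(\widehat L_{k-1})]_{\delta_k}$. Then
\[
CK^2_j=\sum_{k=0}^{j-1}\range\widehat L_k.
\]
\end{definition}

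\begin{theorem}\label{thm:2}
For any $\vec\sigma\in S$, the subspace solution $\hat{\vec x}$ to \eqref{eq:linsys} from $CK^2_j$ satisfies
\[
\|\vec x-\hat{\vec x}\|_B\leq2\theta^j\|\vec x\|_B+\lambda_{\max}^{1/2}\,\tau_2,
\qquad
\tau_2=\sum_{k=1}^{j-1}|\gamma_{k+1}|\sum_{l=1}^k\delta_l\rho^l\lambda_{\max}^{k-l}.
\]
\end{theorem}

\begin{proof}
Let $1\leq l\leq k<j$. By \eqref{eq:cs} and \eqref{eq:trunc} with $\vec z=B^{k-l}\vec r$,
\[
\rho^{l-1}\|\vec r^TB^{k-l+1}\widehat L_{l-1}\|\leq\rho^l\|\vec r^TB^{k-l}\widehat L_l\|+\delta_l\rho^l\lambda_{\max}^{k-l}\|\vec r\|.
\]
The sum over $l$ telescopes. Since $\vec r^T\widehat L_k=0$, it gives $|\vec r^TB^k\vec b|\leq\sum_{l=1}^k\delta_l\rho^l\lambda_{\max}^{k-l}\|\vec r\|$. Thus Lemma~\ref{lem:res} applies with $\tau=\tau_2$.
\end{proof}

\begin{remark}\label{rem:compare}
In \cite{AH}, the numbers $\rho^k$ and $\lambda_{\max}^{k-l}$ are written as $\|\vec\sigma^{\otimes k}\|_2$ and $\|A(\vec\sigma)\|_2^{k-l}$. Theorems 3.9 and 3.17 there assume $\lambda_{\max}\tau_1\leq tol$ and $\lambda_{\max}\tau_2\leq tol$, respectively, and conclude that
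\begin{equation}\label{eq:printed}
\|\vec x-\hat{\vec x}\|_B\leq2\theta^j\|\vec x\|_B+tol.
\end{equation}
Theorems~\ref{thm:1} and~\ref{thm:2} give \eqref{eq:printed} whenever $\lambda_{\max}^{1/2}\tau_i\leq tol$. For $\lambda_{\max}\geq1$, this follows from the printed assumption. For $\lambda_{\max}<1$, the printed assumption is insufficient, see Section~\ref{sec:ex}. The discrepancy comes from missing square roots in the norm equivalence \cite[(3.5)]{AH}. Once these are restored, the argument of \cite{AH} also gives the factor $\lambda_{\max}^{1/2}$.
\end{remark}

\section{Computational considerations}\label{sec:comp}

In this section, we record two by-products of the proof. Neither is needed for the results above.

\subsection{Computed bases}
To avoid matrices with $s^k$ columns, one drops the right singular vectors after each truncation in Definition~\ref{def:ck2}. That is, $[C]_\delta$ is replaced by the matrix with columns $\mu_i\vec u_i$, $\mu_i\geq\delta$. This does not change $\|\vec z^T[C]_\delta\|$, so the proof of Theorem~\ref{thm:2} applies verbatim.

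For the first kind, \cite[Remark 3.12]{AH} truncates $(I-\Pi_k)L_k$ in place of $L_k$, where $\Pi_k$ is the orthogonal projection onto the subspace built so far. Since $\vec r^TL_k=\vec r^T(I-\Pi_k)L_k$, the proof of Theorem~\ref{thm:1} covers this variant. The routine CK2 in \cite[Section 4]{AH} feeds projected matrices back into the recursion. It is not covered by the theorems of \cite{AH} or by ours.

\subsection{Cut-off tolerances}
The terms with $l=k$ in $\tau_2$ add up to $\tau_1$. We show that all other terms can be omitted, so tolerances chosen by Theorem~\ref{thm:1} are also sufficient for the second kind. To do so, we telescope once along Horner's scheme, as in its rounding error analysis \cite[Chapter 5]{Higham}. Let
\[
p_k(t)=\sum_{m=k}^{j-1}\gamma_{m+1}t^{m-k},\qquad 0\leq k<j.
\]
The next lemma rests on a classical property of the derivatives of $T_j$, see \cite{Rivlin}.

\begin{lemma}\label{lem:horner}
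For $0\leq k<j$ and $0\leq t\leq\lambda_{\max}$, we have $|p_k(t)|\leq|\gamma_{k+1}|$.
\end{lemma}

\begin{proof}
By Taylor's theorem, $p_k(t)=q^{(k+1)}(\xi)/(k+1)!$ for some $\xi\in[0,t]$, whereas $\gamma_{k+1}=q^{(k+1)}(0)/(k+1)!$. The affine function $y$ in \eqref{eq:cheb} maps $[0,\lambda_{\max}]$ onto $[-1,y_0]$, where $y_0=y(0)>1$. It therefore suffices to show that $f=T_j^{(k+1)}$ satisfies $|f|\leq f(y_0)$ on $[-1,y_0]$. Each $T_m$ has this property, and hence so does any linear combination of the $T_m$ with non-negative coefficients. Every derivative of $T_j$ is such a combination, because
\[
T_m'(\cos\phi)=m\,\frac{\sin m\phi}{\sin\phi}=m\sum_{i=0}^{m-1}T_{|m-1-2i|}(\cos\phi).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:3}
Theorem~\ref{thm:2} remains true with $\tau_2$ replaced by
\[
\tau_*=\Big(\sum_{k=1}^{j-1}\gamma_{k+1}^2\,\delta_k^2\rho^{2k}\Big)^{1/2}\leq\tau_1.
\]
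\end{theorem}

\begin{proof}
As $\|\vec z^TC\|^2=\sum_i\mu_i^2(\vec z^T\vec u_i)^2$, inequality \eqref{eq:trunc} sharpens to
\begin{equation}\label{eq:pyth}
\|\vec z^TC\|^2\leq\|\vec z^T[C]_\delta\|^2+\delta^2\|\vec z\|^2.
\end{equation}
Let $\vec z_k=p_k(B)\vec r$ and $a_k=\rho^k\|\vec z_k^T\widehat L_k\|$. Since $\vec r^T\widehat L_k=0$ for $0\leq k<j$, the number $a_0$ is the left hand side of \eqref{eq:hyp}, and $a_{j-1}=0$. For $1\leq k<j$ we have $\vec z_{k-1}=\gamma_k\vec r+B\vec z_k$, so \eqref{eq:cs} and \eqref{eq:pyth} give
\[
a_{k-1}^2=\rho^{2k-2}\|\vec z_k^TB\widehat L_{k-1}\|^2\leq a_k^2+\delta_k^2\rho^{2k}\|\vec z_k\|^2.
\]
By Lemma~\ref{lem:horner}, $\|\vec z_k\|\leq|\gamma_{k+1}|\,\|\vec r\|$. Summing over $k$ yields $a_0\leq\tau_*\|\vec r\|$, and Lemma~\ref{lem:res} applies.
\end{proof}

\begin{remark}
The roots of $q$ lie in $[\lambda_{\min},\lambda_{\max}]$, so $\binom jk\lambda_{\max}^{-k}\leq|\gamma_k|\leq\binom jk\lambda_{\min}^{-k}$. The weight of $\delta_1\rho$ is thus at least $(2^j-j-1)\lambda_{\max}^{-2}$ in $\tau_2$, and at most $\binom j2\lambda_{\min}^{-2}$ in $\tau_1$.
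\end{remark}

\section{An Example}\label{sec:ex}

The following example shows that the factor $\lambda_{\max}^{1/2}$ cannot be lowered at any value of $\lambda_{\max}$.

\begin{proposition}\label{prop:ex}
Let $\lambda>0$ and $0<c<\lambda^{1/2}$. There is an instance with $n=s=j=2$, $S=\{\vec\sigma\}$ and $\lambda_{\max}=\lambda$ in which $CK_2^1=CK_2^2$, $\tau_1=\tau_2=\tau_*$, and
\[
\|\vec x-\hat{\vec x}\|_B>2\theta^2\|\vec x\|_B+c\,\tau_1.
\]
\end{proposition}

\begin{proof}
For $j=2$, the two subspaces and the three sums coincide by definition. Let $0<\varepsilon<1/2$, $h=\lambda/(1+\varepsilon)$, $\delta_1=\varepsilon(1+\varepsilon)$, and
\[
A_1=\frac1\varepsilon\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
A_2=\varepsilon\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\vec b=\begin{bmatrix}1\\0\end{bmatrix},\quad
\vec\sigma=h\begin{bmatrix}\varepsilon\\1\end{bmatrix},\quad\text{so that}\quad
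B=h\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}.
\]
The eigenvalues of $B$ are $h(1\pm\varepsilon)$. Hence $\lambda_{\max}=\lambda$, $\theta=\varepsilon/(1+\sqrt{1-\varepsilon^2})$, and $\gamma_2=2h^{-2}/(2-\varepsilon^2)$. As $L(\vec b)=\diag(\varepsilon^{-1},\varepsilon)$ and $\varepsilon<\delta_1<\varepsilon^{-1}$, the subspace is $\spn(\vec b)$ and $\hat{\vec x}=\vec b/h$. Direct calculation gives
\[
\|\vec x\|_B^2=\frac1{h(1-\varepsilon^2)},\qquad
\|\vec x-\hat{\vec x}\|_B=\varepsilon\|\vec x\|_B,\qquad
\tau_1=\frac{2\varepsilon(1+\varepsilon)\sqrt{1+\varepsilon^2}}{h(2-\varepsilon^2)}.
\]
Therefore $\big(\|\vec x-\hat{\vec x}\|_B-2\theta^2\|\vec x\|_B\big)/\tau_1\to\lambda^{1/2}$ as $\varepsilon\to0$, and any sufficiently small $\varepsilon$ will do.
\end{proof}

If $\lambda<1$, we may take $c=\lambda$ and $tol=\lambda\tau_1$. The printed assumptions of \cite[Theorems 3.9 and 3.17]{AH} then hold, but \eqref{eq:printed} does not.

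\section{Conclusions}\label{sec:con}

Both error estimates of \cite{AH}, with the corrected factor $\lambda_{\max}^{1/2}$, follow from the residual identity in Lemma~\ref{lem:res} and the two inequalities in Lemma~\ref{lem:cs}. Run along Horner's scheme, the same argument removes the double sum from the estimate for the second kind. We have not addressed the dimension of the subspaces or the error of the routine CK2, two questions raised in \cite{AH}.

\end{document}
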